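# Convergence of the Split Bregman Method for Least-Squares Problems with Nonconvex Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nien and Fessler proved that the split Bregman (SB) method converges for least-squares problems with a convex regularizer, provided that the stacked system and analysis matrices have full column rank and the inner errors are absolutely summable. We extend this result to nonconvex regularizers. Existing proofs for nonsmooth nonconvex regularizers need an analysis matrix of full row rank, a form of convexity of the total cost, or a modified algorithm. We need none of these. For potentials that are the sum of a polyhedral norm and a smooth function, such as nonconvex anisotropic total variation (TV), we show that the SB method is a descent method once its penalty parameter exceeds an explicit threshold. For piecewise quadratic potentials, the iterates then converge to a stationary point from every initial point, under the same rank and error conditions as in the convex case, and they converge linearly when the updates are exact. The threshold is zero for convex potentials. For TV on $n$ pixels it is $O(n^2)$ times the concavity, and an example shows that this order is necessary. We also treat polyhedral constraints, and we give a residual bound of optimal order for all Lipschitz weakly convex potentials.

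## 1. Introduction

We study the reconstruction problem
$$
\min_{x\in\mathbb R^n}\;F(x)=\tfrac12\|y-Ax\|^2+\Phi(\Theta x) \tag{1.1}
$$
with data $y$, a system matrix $A$, an $m\times n$ analysis matrix $\Theta$, and a closed potential $\Phi$ that is *$\omega$-weakly convex*. This means that $\Phi+\frac\omega2\|\cdot\|^2$ is convex. Our main class of potentials is
$$
\Phi=g+h,\qquad
\begin{array}{l}
g \text{ proper, convex and polyhedral},\\
h+\tfrac\omega2\|\cdot\|^2 \text{ convex with an $\ell$-Lipschitz gradient}.
\end{array} \tag{1.2}
$$
For $\omega=0$, this class contains the $\ell_1$-norm and the Huber and Fair potentials. In general, it contains every $\sum_i\varphi(|v_i|)$ with $\varphi'$ Lipschitz on $[0,\infty)$ and $\varphi'(0)\ge0$; take $g=\varphi'(0)\|\cdot\|_1$. Examples are the minimax concave penalty (MCP) [1], the SCAD penalty [2], $\log(1+t)$ and $t/(1+t)$. Since $g$ may take the value $+\infty$, linear constraints are allowed too.

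The split Bregman (SB) method of Goldstein and Osher [3] introduces $v=\Theta x$, fixes a penalty parameter $\eta>0$, and iterates
$$
\begin{cases}
x^{(k+1)}\approx\operatorname{argmin}_x\big\{\tfrac12\|y-Ax\|^2+\tfrac\eta2\|\Theta x-v^{(k)}-e^{(k)}\|^2\big\}\\
v^{(k+1)}\approx\operatorname{argmin}_v\big\{\Phi(v)+\tfrac\eta2\|\Theta x^{(k+1)}-v-e^{(k)}\|^2\big\}\\
e^{(k+1)}=e^{(k)}-\Theta x^{(k+1)}+v^{(k+1)}.
\end{cases} \tag{1.3}
$$
Both subproblems are strongly convex if $\eta>\omega$ and $S=\left[\begin{smallmatrix}A\\ \Theta\end{smallmatrix}\right]$ has full column rank. We write $\epsilon_k$ for a bound on the distances of $x^{(k)}$ and $v^{(k)}$ from the exact minimizers.

For convex $\Phi$, Cai *et al.* [4] analyzed (1.3) with exact updates. Nien and Fessler [5] rewrote it as a two-split alternating direction method of multipliers (ADMM). Using [6], they obtained convergence when $S$ has full column rank and $\sum_k\epsilon_k<\infty$. Later work treats general convex costs [7] and proves linear convergence for convex piecewise quadratic ones [8].

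Less is known for nonconvex $\Phi$. The usual proofs bound the change of the multiplier by the change of a smooth block. For nonsmooth $\Phi$, this requires $\Theta$ to have full *row* rank [9, 10], or a range or smoothness condition that plays the same role [11, 12]. Two-dimensional finite difference matrices and redundant frames have more rows than columns, so they are excluded. Other results assume that the data term restores convexity [13], or a restricted form of it [14]. Closest to our setting, Zhang and Luo [15] avoid rank conditions for smooth costs under polyhedral constraints by means of an error bound. However, they add to ADMM a proximal term centered at a slowly moving average of the iterates. Kong and Monteiro [16] damp the multiplier and tie the penalty to the target accuracy. To our knowledge, convergence of (1.3) itself has not been shown for general nonconvex TV problems in two dimensions, even with exact updates.

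In this paper, we prove that *the conclusion of [5], with "stationary point" in place of "minimizer", holds for MCP, SCAD and similar nonconvex potentials, for every $\Theta$ and every initial point, whenever*
$$
\eta\ \ge\ 10\,\kappa\,\omega,\qquad \kappa=\frac1{\sigma^2}\Big(3+\frac{\beta+\ell}{\eta}\Big),\qquad \beta=\|A\Theta^\dagger\|^2. \tag{1.4}
$$
Here $\Theta^\dagger$ is the pseudoinverse, and $\sigma\in(0,1]$ is the sine of an angle determined by $\Theta$ and $g$. Condition (1.4) does not involve $y$. It holds for all large $\eta$, and for every $\eta$ if $\omega=0$.

Section 2 constructs a merit function that decreases along the SB iterates. Section 3 deduces convergence (Theorems 1 and 2) and a residual bound for potentials outside the class (1.2) (Theorem 3). Section 4 makes (1.4) explicit for TV regularization. Section 5 solves an example that shows the orders of our bounds to be optimal, and Section 6 concludes.

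## 2. The split Bregman method as a descent method

Throughout, $S$ has full column rank, and $F$ is bounded below and not identically $+\infty$. A prime on a matrix or vector denotes its transpose. Put $f(x)=\frac12\|y-Ax\|^2$ and $\partial\Phi(v)=\partial(\Phi+\frac\omega2\|\cdot\|^2)(v)-\omega v$. For potentials of the form (1.2), and for finite ones, the convex chain rule gives $\partial F(x)=\nabla f(x)+\Theta'\partial\Phi(\Theta x)$. We call $x$ *stationary* if $0\in\partial F(x)$.

Dividing $F$ by $\eta$ and setting the penalty to $1$ leaves the iterates unchanged, and it divides $\omega$, $\ell$ and $\beta$ by $\eta$. **The derivations in Sections 2 and 3 use this scaling, with $\omega\le1/30$.** This bound follows from (1.4). The theorems are stated in the original units.

We first write (1.3) in its Douglas–Rachford form [6]. Let $X(t)=(S'S)^{-1}(A'y+\Theta't)$ be the minimizer of $f(x)+\frac12\|\Theta x-t\|^2$. Define the following functions of $z\in\mathbb R^m$:
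$$
v=\operatorname{prox}_\Phi(z),\quad p=z-v,\quad x=X(v-p),\quad w=\Theta x-v,\quad T(z)=z+w. \tag{2.1}
$$
The optimality conditions of the two subproblems are
$$
p\in\partial\Phi(v),\qquad \nabla f(x)=-\Theta'(p+w). \tag{2.2}
$$
In particular, $x$ is stationary when $w=0$.

For $k\ge1$, put $z^{(k)}=\Theta x^{(k)}-e^{(k-1)}=v^{(k)}-e^{(k)}$ and $w_k=w(z^{(k)})$. Then $v^{(k)}$ and $-e^{(k)}$ are within $\epsilon_k$ of $v(z^{(k)})$ and $p(z^{(k)})$. Hence $x^{(k+1)}$ is within $O(\epsilon_k+\epsilon_{k+1})$ of $x(z^{(k)})$. Since $T(z)=\Theta x+p$ and $\|\Theta(S'S)^{-1}\Theta'\|\le1$,
$$
\|z^{(k+1)}-T(z^{(k)})\|\le\xi_k:=\|\Theta\|\,\epsilon_{k+1}+3\epsilon_k. \tag{2.3}
$$
Thus the computable residual $r^{(k)}=\Theta x^{(k+1)}-v^{(k)}=z^{(k+1)}-z^{(k)}$ is within $\xi_k$ of $w_k$.

Now take any two points $z$ and $z^+$. For each quantity in (2.1), let $\Delta$ denote its value at $z^+$ minus its value at $z$, and let a bar denote the mean of the two values. Put
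$$
a=\|A\Delta x\|^2,\qquad b=\langle\Delta v,\Delta p\rangle+\omega\|\Delta v\|^2\ge0,\qquad D=\|\Delta w\|^2+2a+2b.
$$
By (2.2), $a=-\langle\Delta p+\Delta w,\Delta v+\Delta w\rangle$. Since $\Delta z=\Delta v+\Delta p$, expanding the squares gives
$$
\|\Delta z+\Delta w\|^2=\|\Delta z\|^2-D+2\omega\|\Delta v\|^2, \tag{2.4}
$$
$$
\|\Delta z\|^2=(1-2\omega)\|\Delta v\|^2+\|\Delta p\|^2+2b. \tag{2.5}
$$
It follows that all the maps in (2.1) are Lipschitz, and that
$$
\|T(z^+)-T(z)\|^2+\|\Delta w\|^2\le\lambda^2\|\Delta z\|^2,\qquad \lambda=(1-2\omega)^{-1/2}<1.1. \tag{2.6}
$$

Next consider the augmented Lagrangian as a function of $z$, known as the Douglas–Rachford envelope [12]:
$$
E(z)=f(x)+\Phi(v)+\langle p,w\rangle+\tfrac12\|w\|^2.
$$
Because $f$ is quadratic, $\Delta f=-\langle\bar p+\bar w,\Delta v+\Delta w\rangle$. Weak convexity gives $\Delta\Phi\le\langle\bar p,\Delta v\rangle+b/2$. The last two terms of $E$ change by $\langle\bar p+\bar w,\Delta w\rangle+\langle\Delta p,\bar w\rangle$. Adding these,
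$$
\Delta E\le\langle\bar w,\Delta p-\Delta v\rangle+b/2. \tag{2.7}
$$
Together with (2.5) and (2.6), this gives, for every $K\ge0$,
$$
\Delta\big(E+K\|w\|^2\big)\le3(K+1)\big(\|w(z)\|+\|\Delta z\|\big)\|\Delta z\|. \tag{2.8}
$$
We will use (2.8) to absorb the inner errors.

For an exact step $z^+=T(z)$, we have $\Delta z=w$ and $\bar w=\Delta v+\Delta p+\frac12\Delta w$. Then (2.4), (2.7) and Young's inequality give
$$
\Delta\|w\|^2=-D+2\omega\|\Delta v\|^2,\qquad
\Delta E\le\tfrac54\|\Delta p\|^2-\tfrac34\|\Delta v\|^2+\tfrac12D. \tag{2.9}
$$
For $\omega=0$, the first relation is the familiar monotonicity of the ADMM residual; see [17]. Adding a residual term to the augmented Lagrangian is an idea used for smooth nonconvex problems in [18]. The obstacle here is the term $\|\Delta p\|^2$, and the new step is to bound it by $D$.

From now on, assume (1.2). Call a *cell* any nonempty face of a polyhedron $\{v:s\in\partial g(v)\}$, where $s\in\mathbb R^m$. There are finitely many cells, and rescaling $g$ does not change them. Let $V$ be the range of $\Theta$, and let $U_Q$ be the linear subspace parallel to the affine hull $\operatorname{aff}Q$ of a cell $Q$. We need two positive constants.

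- Let $\sigma$ be the largest number in $(0,1]$ such that $\operatorname{dist}(u,V)\ge\sigma\operatorname{dist}(u,U_Q\cap V)$ for all cells $Q$ and all $u\in U_Q$. This is the smallest sine of the Friedrichs angle between $V$ and a subspace $U_Q$. Exchanging the roles of $U_Q$ and $V$ gives the same number.
- Let $\delta$ be the smallest distance between $V$ and an affine hull $\operatorname{aff}Q$ that misses $V$. Put $\delta=\infty$ if there is none.

If $g$ is positively homogeneous, every cell is a cone, so $\delta=\infty$. This covers polyhedral norms and nonnegativity constraints.

Consider an exact step from a point with $\|w\|\le\delta/2$. Put $s=p-\nabla h(v)\in\partial g(v)$, and split $b=b_g+b_h$ with $b_g=\langle\Delta v,\Delta s\rangle$. Both parts are nonnegative. We claim that some cell $Q$ satisfies
$$
\operatorname{dist}(v^+,\operatorname{aff}Q)^2\le2b_g,\qquad \|\Pi\,\Delta s\|^2\le b_g, \tag{2.10}
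$$
where $\Pi$ is the orthogonal projector onto $U_Q$.

To see this, let $\zeta(t)=v+s+t(\Delta v+\Delta s)$ for $0\le t\le1$, and put $v_t=\operatorname{prox}_g(\zeta(t))$ and $s_t=\zeta(t)-v_t$. This path joins $(v,s)$ to $(v^+,s^+)$ inside the graph of $\partial g$, which is a finite union of polyhedra. Hence, apart from finitely many points, $[0,1]$ splits into open intervals on which the path is affine and the cell $Q_t=\{u:s_t\in\partial g(u)\}$ is constant.

On such an interval, $v_t\in Q_t$, so $\dot v_t\in U_{Q_t}$. Also, $g-\langle s_t,\cdot\rangle$ is constant on this cell for every $t$ in the interval, so $\dot s_t\perp U_{Q_t}$. Put $\nu_t=\dot v_t-\Delta v=\Delta s-\dot s_t$. Then $\int_0^1\nu_t\,dt=0$, and
$$
0=\int_0^1\langle\dot v_t,\dot s_t\rangle\,dt=b_g-\int_0^1\|\nu_t\|^2dt.
$$
Choose $t$ in one of the intervals with $\|\nu_t\|^2\le b_g$, and let $Q=Q_t$. Since $\Pi\Delta s=\Pi\nu_t$, the second part of (2.10) holds. The point $v_t+(1-t)\dot v_t$ lies in $\operatorname{aff}Q$, and its squared distance from $v^+$ is
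$$
\Big\|\int_t^1(\nu_\tau-\nu_t)\,d\tau\Big\|^2\le\int_0^1\|\nu_\tau-\nu_t\|^2d\tau=b_g+\|\nu_t\|^2\le2b_g.
$$
This proves (2.10).

Let $P$ be the orthogonal projector onto $V$. Every $q\in U_Q+V$ satisfies
$$
\sigma\|q\|\le\|Pq\|+\|\Pi q\|. \tag{2.11}
$$
Indeed, $q_\perp=(I-P)q$ equals $(I-P)u$ for some $u\in U_Q$ orthogonal to $U_Q\cap V$. For this $u$, we have $\|u\|\le\|q_\perp\|/\sigma$ and $\|Pu\|\le(\sigma^{-2}-1)^{1/2}\|q_\perp\|$. The identity $\|q_\perp\|^2=\langle\Pi q,u\rangle-\langle Pq,Pu\rangle$ then gives
$$
\|q_\perp\|\le\sigma^{-1}\|\Pi q\|+(\sigma^{-2}-1)^{1/2}\|Pq\|.
$$
Squaring and adding $\|Pq\|^2$ yields (2.11).

We apply these facts to $\Delta p=w-\Delta v=\Theta x-v^+$. There are two possibilities.

- If $\operatorname{aff}Q$ meets $V$, then $\operatorname{aff}Q\subset U_Q+V$. The component of $\Delta p$ orthogonal to $U_Q+V$ therefore has norm at most $\operatorname{dist}(v^+,\operatorname{aff}Q)$, and (2.11) bounds the other component.
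- If $\operatorname{aff}Q$ misses $V$, then $\delta\le\|\Delta p\|+\operatorname{dist}(v^+,\operatorname{aff}Q)$. By (2.5), $\|\Delta p\|\le\|w\|\le\delta/2$. Hence $\|\Delta p\|\le\operatorname{dist}(v^+,\operatorname{aff}Q)$.

In both cases,
$$
\|\Delta p\|^2\le2b_g+\sigma^{-2}\big(\|P\Delta p\|+\|\Pi\Delta p\|\big)^2.
$$
By (2.2), $P(\Delta p+\Delta w)=-(A\Theta^\dagger)'A\Delta x$. Cocoercivity of the gradient of $h+\frac\omega2\|\cdot\|^2$ gives $\|\Delta p-\Delta s+\omega\Delta v\|^2\le\ell b_h$. Therefore
$$
\|P\Delta p\|+\|\Pi\Delta p\|\le\|\Delta w\|+\sqrt{\beta a}+\sqrt{b_g}+\sqrt{\ell b_h}+\omega\|\Delta v\|.
$$
By the Cauchy–Schwarz inequality, the square of the right side is at most $\big(2+\frac{\beta+\ell}2\big)\big(D+2\omega^2\|\Delta v\|^2\big)$. Since $2b_g\le D$, we obtain the required bound
$$
\|\Delta p\|^2\le\kappa\big(D+2\omega^2\|\Delta v\|^2\big). \tag{2.12}
$$

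Define the merit function
$$
\Psi=E+2\kappa\|w\|^2.
$$
By (2.9) and (2.12),
$$
\Delta\Psi+\tfrac14\big(\|\Delta p\|^2+\|\Delta v\|^2\big)\le\tfrac12(1-\kappa)D+\big(3\kappa\omega^2+4\kappa\omega-\tfrac12\big)\|\Delta v\|^2.
$$
Under (1.4), $\kappa\ge3$ and $\kappa\omega\le1/10$, so the right side is nonpositive. As $w=\Delta v+\Delta p$, an exact step lowers $\Psi$ by at least $\|w\|^2/8$.

To include the errors, apply (2.8) to the pair $T(z^{(k)})$, $z^{(k+1)}$. By (2.6), $\|w(T(z^{(k)}))\|\le\lambda\|w_k\|$. Writing $\Psi_k=\Psi(z^{(k)})$ and using Young's inequality, we get
$$
\Psi_{k+1}\le\Psi_k-\tfrac1{16}\|w_k\|^2+c\,\xi_k^2\qquad\text{whenever }\|w_k\|\le\delta/2, \tag{2.13}
$$
with $c=54(2\kappa+1)^2$.

It remains to relate $\Psi$ to the cost $F$. Suppose that $\|w\|<\delta$, and let $Q_0=\{u:s\in\partial g(u)\}$, which contains $v$. Take the face $Q$ of $Q_0$ that has $v$ in its relative interior. Its affine hull meets $V$, because $\operatorname{dist}(v,V)\le\|w\|<\delta$. Move from $v$ straight toward the nearest point of $\operatorname{aff}Q\cap V$. The distance to $V$ falls by at least $\sigma$ per unit length. Either we reach $V$, or we reach a face of lower dimension and repeat the argument there. This gives a Hoffman-type bound: there is $\tilde v\in Q_0\cap V$ with $\|\tilde v-v\|\le\|w\|/\sigma$.

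Put $\chi=\tilde v-\Theta x$ and $\tilde x=x+\Theta^\dagger\chi$. Then $\Theta\tilde x=\tilde v$ and $\|\chi\|\le2\|w\|/\sigma$. Since $g(\tilde v)=g(v)+\langle s,\tilde v-v\rangle$, equation (2.2) gives
$$
F(\tilde x)-E=-\tfrac12\|w\|^2-\langle w,\chi\rangle+\tfrac12\|A\Theta^\dagger\chi\|^2+\big[h(\tilde v)-h(v)-\langle\nabla h(v),\tilde v-v\rangle\big].
$$
The bracket is at most $\frac12(\ell+\omega)\|\tilde v-v\|^2$ in absolute value. Hence
$$
|F(\tilde x)-E|\le\sigma^{-2}(3+2\beta+\ell)\|w\|^2\le(2\kappa-1)\|w\|^2.
$$
Moreover, $s+\nabla h(\tilde v)\in\partial\Phi(\Theta\tilde x)$, and $\nabla f$ and $\nabla h$ are Lipschitz. Using (2.2) once more, we conclude that every $z$ with $\|w\|<\delta$ has a *companion point* $\tilde x$ such that
$$
F(\tilde x)+\|w\|^2\le\Psi\le F(\tilde x)+4\kappa\|w\|^2,\qquad
\|\tilde x-x\|+\operatorname{dist}(0,\partial F(\tilde x))=O(\|w\|), \tag{2.14}
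$$
where the implied constant does not depend on $z$.

Inequalities (2.13) and (2.14) say that *the SB method is a descent method for a merit function that agrees, to second order in the residual, with the cost at a nearby feasible point.* No rank condition on $\Theta$ has been used.

## 3. Convergence analysis of the inexact SB method: the nonconvex case

We distinguish three cases: (1) potentials of the form (1.2) with $\delta=\infty$, (2) such potentials with $\delta<\infty$, and (3) arbitrary Lipschitz weakly convex potentials.

### 3.1. Case I

Let $\delta=\infty$, assume (1.4), and suppose that $\sum_k\epsilon_k^2<\infty$. Then (2.13) and (2.14) hold at every iteration. Put $t_k=(\sum_{j\ge k}\xi_j^2)^{1/2}$. The sequence $\Psi_k+ct_k^2$ is nonincreasing and bounded below by $\inf F$, so it has a limit $\Psi_\infty$. With $\Gamma_k=\Psi_k-\Psi_\infty$ and $\Lambda_k=\Gamma_k+ct_k^2$, we have
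$$
0\le\Lambda_{k+1}\le\Lambda_k-\tfrac1{16}\|w_k\|^2. \tag{3.1}
$$
In particular, $\sum_k\|w_k\|^2<\infty$.

Let $\tilde x_k$ be a companion point of $z^{(k)}$. By (2.14),
$$
x^{(k+1)}-\tilde x_k\to0,\qquad F(\tilde x_k)\to\Psi_\infty,\qquad \operatorname{dist}(0,\partial F(\tilde x_k))\to0.
$$
The graph of $\partial F$ is closed, and $F$ is continuous on its closed domain. So every cluster point of $x^{(k)}$ is stationary and has cost $\Psi_\infty$. If $F$ is coercive, $x^{(k)}$ is bounded.

For convergence of the whole sequence under summable errors, it is enough to prove $\sum_k\|w_k\|<\infty$. Then $z^{(k)}$ has finite length by (2.3), and its limit has $w=0$. Since the maps in (2.1) are Lipschitz, $(x^{(k)},v^{(k)},e^{(k)})$ has finite length too.

Suppose first that $\nabla h$ is piecewise affine with finitely many pieces, and that $\sum_k\epsilon_k<\infty$. We follow the error bound approach of Luo and Tseng [19]. The graph of $\partial F$ is a finite union of polyhedra. Robinson [20, Proposition 1] proved that every multifunction with such a graph is locally upper Lipschitz at every point. Applied to $(\partial F)^{-1}$ at $0$, this gives $\tau,c_0>0$ with the following property: if $\zeta\in\partial F(x)$ and $\|\zeta\|\le\tau$, then some stationary point $x^*$ satisfies $\|x-x^*\|\le c_0\|\zeta\|$.

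Weak convexity of $F$, used at $x$ and at $x^*$, gives
$$
|F(x)-F(x^*)|\le\|\zeta\|\,\|x-x^*\|+\tfrac\omega2\|\Theta\|^2\|x-x^*\|^2.
$$
With $\zeta=0$, the same inequality shows that $F$ is constant on every segment of stationary points. The stationary set is a finite union of polyhedra, so $F$ has finitely many stationary values. By (2.14), for large $k$ one of them lies within $O(\|w_k\|^2)$ of $\Psi_k$, and eventually it must equal $\Psi_\infty$. Thus, for some $c_1\ge1$ and all large $k$,
$$
|\Gamma_k|\le c_1\|w_k\|^2. \tag{3.2}
$$

Because of the errors, $\Gamma_k$ may have either sign. Let $\psi(t)=\operatorname{sign}(t)|t|^{1/2}$. This function is increasing, has derivative $1/(2|t|^{1/2})$ for $t\ne0$, and satisfies $\psi(t+u)\le\psi(t)+\sqrt{2u}$ for $u\ge0$. Hence (2.13) and (3.2) give
$$
\psi(\Gamma_{k+1})\le\psi\big(\Gamma_k-\tfrac1{16}\|w_k\|^2\big)+\sqrt{2c}\,\xi_k
\le\psi(\Gamma_k)-\frac{\|w_k\|}{32\sqrt{c_1+1}}+\sqrt{2c}\,\xi_k.
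$$
Summing yields $\sum_k\|w_k\|<\infty$. In addition, (3.1) and (3.2) give
$$
\Lambda_{k+1}\le\Big(1-\frac1{16c_1}\Big)\Lambda_k+ct_k^2,\qquad \|w_k\|^2\le16\Lambda_k.
$$
So $w_k$ decays geometrically whenever the errors do.

Suppose instead that $h$ is subanalytic, that $x^{(k)}$ is bounded, and that $\sum_kt_k<\infty$. We use the standard Łojasiewicz argument [21]. By [22, Theorem 3.1], a subanalytic function $F$ that is continuous on its closed domain satisfies $|F(x)-F(x^*)|^\gamma\le C\operatorname{dist}(0,\partial F(x))$ near each stationary point $x^*$, for some $\gamma<1$. The set of cluster points is compact, so a single exponent $\gamma\in[\frac12,1)$ works near all of them.

By (2.14), $\Lambda_k^\gamma=O(\|w_k\|+t_k)$. Concavity of $t^{1-\gamma}$ and (3.1) now give, for some $c_2>0$ and all large $k$ with $w_k\neq0$,
$$
\Lambda_k^{1-\gamma}-\Lambda_{k+1}^{1-\gamma}\ge c_2\frac{\|w_k\|^2}{\|w_k\|+t_k}\ge c_2\big(\|w_k\|-t_k\big).
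$$
Summing again yields $\sum_k\|w_k\|<\infty$. We have proved our main result.

**Theorem 1.** *Let $S$ have full column rank, and let $F$ be proper and bounded below. Let $\Phi$ have the form (1.2) with $g$ positively homogeneous, or more generally with $\delta=\infty$. If $\eta$ satisfies (1.4), the following statements hold for (1.3) from every initial point.*

*(a) If $\sum_k\epsilon_k^2<\infty$, then $\sum_k\|r^{(k)}\|^2<\infty$ and every cluster point of $x^{(k)}$ is stationary. The sequence $x^{(k)}$ is bounded if $F$ is coercive.*

*(b) If $\nabla h$ is piecewise affine and $\sum_k\epsilon_k<\infty$, then $(x^{(k)},v^{(k)},e^{(k)})$ has finite length and $x^{(k)}$ converges to a stationary point. The convergence is R-linear if the errors vanish or decay geometrically.*

*(c) If $h$ is subanalytic, $x^{(k)}$ is bounded and $\sum_k(\sum_{j\ge k}\epsilon_j^2)^{1/2}<\infty$, then $(x^{(k)},v^{(k)},e^{(k)})$ has finite length and $x^{(k)}$ converges to a stationary point.*

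Part (b) covers MCP and SCAD. It assumes neither coercivity nor bounded iterates, which matters because these penalties are bounded. Part (c) covers the logarithmic and rational penalties of Section 1. Its error condition holds if $\epsilon_k=O(k^{-\alpha})$ with $\alpha>3/2$.

### 3.2. Case II

Let $\delta<\infty$, as can happen with box constraints. We show that the iterates enter the region $\|w\|\le\delta/2$ and stay there. The argument of Case I then applies from that iteration on.

Take $\eta$ so large that (1.4) holds and $\kappa\le4\sigma^{-2}$. Then $c$ is bounded in terms of $\sigma$ alone. Assume that $\sum_k\epsilon_k^2\le\epsilon_*^2$, so that $t_1\le(\|\Theta\|+3)\epsilon_*$. Suppose that, at some iteration $k_0$,
$$
\|w_{k_0}\|\le\delta/2,\qquad t_1\le\delta/4,\qquad \Psi_{k_0}-\inf F+ct_1^2\le\delta^2/4. \tag{3.3}
$$
If $\|w_j\|\le\delta/2$ for $k_0\le j\le k$, then (2.6) gives $\|w_{k+1}\|\le\lambda(\|w_k\|+\xi_k)<\delta$. So (2.14) applies at $z^{(k+1)}$. With (2.13), it gives $\|w_{k+1}\|^2\le\Psi_{k+1}-\inf F\le\delta^2/4$. By induction, the iterates stay in the region.

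To obtain (3.3), fix $x^\circ\in\operatorname{dom}F$ and a subgradient $p^\circ$ of the unscaled $\Phi$ at $\Theta x^\circ$. Put $z^\circ=\Theta x^\circ+p^\circ/\eta$ and $w^\circ=w(z^\circ)$. Then $v(z^\circ)=\Theta x^\circ$. Comparing $x(z^\circ)$ with $x^\circ$ in the $x$-subproblem gives, in the original units,
$$
\|w^\circ+p^\circ/\eta\|^2\le2f(x^\circ)/\eta+\|p^\circ/\eta\|^2.
$$
Thus $w^\circ\to0$ as $\eta\to\infty$, and also $\lambda\to1$. Define
$$
B_k^2=\|z^{(k)}-z^\circ\|^2+\sum_{1\le j<k}\|w_j-w^\circ\|^2.
$$
By (2.3), (2.6) and the triangle inequality, $B_{k+1}\le\lambda B_k+\|w^\circ\|+\xi_k$. Comparing the first $x$-update with $x=0$ shows that $B_1\le B$, where $B$ depends on the initial point but not on $\eta$, for $\eta$ large.

Fix an integer $N$. For all large $\eta$, we then have $B_k\le B+1+\sqrt N\,t_1$ for $k\le N+1$. Hence some $k_0\le N$ satisfies
$$
\|w_{k_0}\|\le(B+1)/\sqrt N+t_1+\|w^\circ\|. \tag{3.4}
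$$
Once the right side is less than $\delta$, the point $z^{(k_0)}$ has a companion $\tilde x$. At this point, $v$, $\Theta x$, $\tilde v$ and $\tilde x-x$ are bounded independently of $\eta$, by (2.5) and the bound on $B_{k_0}$. Since $x$ minimizes $f$ among the points with the same image under $\Theta$, we have $f(x)\le f(\Theta^\dagger\Theta x)$. Also, $\Phi$ is bounded on bounded subsets of its domain. So the unscaled cost of $\tilde x$ is bounded independently of $\eta$, and (2.14) gives
$$
\Psi_{k_0}-\inf F\le O(1/\eta)+16\sigma^{-2}\|w_{k_0}\|^2.
$$
By (3.4), we obtain (3.3) by choosing first $\epsilon_*$ small, then $N$ large, and then $\eta$ large. This proves the following theorem.

**Theorem 2.** *Let $S$ have full column rank, let $F$ be proper and bounded below, and let $\Phi$ be any potential of the form (1.2). There is $\epsilon_*>0$, depending only on $\Theta$ and $g$, with the following property. For each initial point there is $\eta_0$ such that statements (a)–(c) of Theorem 1 hold whenever $\eta\ge\eta_0$ and $\sum_k\epsilon_k^2\le\epsilon_*^2$.*

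For example, consider minimizing $\frac12x'Hx+d'x$ subject to lower and upper bounds on $Lx$, where $H$ is symmetric and may be indefinite. Write $H+\omega I=A'A$, and take $y=0$ and $\Theta=\left[\begin{smallmatrix}I\\ L\end{smallmatrix}\right]$. Let $h(v)=d'v_1-\frac\omega2\|v_1\|^2$, and let $g$ be the indicator of the bounds on $v_2$. Both updates in (1.3) then have closed forms. By Theorems 1 and 2, *for every feasible quadratic program that is bounded below, and every initial point, the exact SB method with a large enough fixed penalty converges R-linearly to a KKT point.*

### 3.3. Case III

Finally, drop (1.2), and assume only that $\Phi$ is $G$-Lipschitz and $\omega$-weakly convex with $\omega>0$. This includes nonconvex isotropic TV. We no longer have (2.12), but we have $\|p\|\le G$. For an exact step,
$$
\Delta\langle p,w\rangle=\langle\Delta p,w\rangle+\langle p^+,\Delta w\rangle\ge\|\Delta p\|^2-\omega\|\Delta v\|^2-G\|\Delta w\|.
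$$
Put $\Omega=E-2\langle p,w\rangle+K\|w\|^2$ with $K=\frac12+\frac1{8\omega}$. By (2.9),
$$
\Delta\Omega\le-\tfrac34\|\Delta p\|^2-\big(\tfrac12-3\omega\big)\|\Delta v\|^2-\frac{\|\Delta w\|^2}{8\omega}+2G\|\Delta w\|
\le-\tfrac6{23}\|w\|^2+8\omega G^2.
$$
The last step uses $\frac12-3\omega\ge\frac25$ and
$$
\|w\|^2\le\big(\tfrac43+\tfrac52\big)\big(\tfrac34\|\Delta p\|^2+\tfrac25\|\Delta v\|^2\big).
$$

For arbitrary pairs of points, $|\Delta\langle p,w\rangle|\le(\|w\|+\lambda G)\|\Delta z\|$. With (2.8) and Young's inequality, this gives
$$
\Omega(z^{(k+1)})\le\Omega(z^{(k)})-\tfrac14\|w_k\|^2+8\omega G^2+O(\xi_k+\xi_k^2).
$$
The function $\Omega$ is bounded below, because $\Omega\ge F(x)-2G\|w\|+K\|w\|^2$. We now average over $k$, use $\|r^{(k)}-w_k\|\le\xi_k$, and undo the scaling, which divided $G$ by $\eta$. The case $\omega=0$ follows by letting $\omega\downarrow0$.

**Theorem 3.** *Let $S$ have full column rank, let $F$ be bounded below, and let $\Phi$ be $G$-Lipschitz and $\omega$-weakly convex. If $\eta\ge30\omega$ and $\epsilon_k\to0$, then from every initial point*
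$$
\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\|\eta\,r^{(k)}\|^2\le32\,G^2\,\frac\omega\eta.
$$

The vector $\eta r^{(k)}$ measures stationarity. For exact updates, $p^{(k)}=-\eta e^{(k)}$ lies in $\partial\Phi(v^{(k)})$, and $\nabla f(x^{(k+1)})+\Theta'p^{(k)}=-\Theta'(\eta r^{(k)})$. The bound in Theorem 3 does not depend on $A$ or $\Theta$.

## 4. Parameter selection for image restoration problems: the total variation case

Let $\Theta$ be a finite difference matrix on $n$ pixels, with any mask and any set of directions. It is the incidence matrix of a graph with $m$ edges. Let $g$ be a weighted $\ell_1$-norm. Then $\delta=\infty$, and each $U_Q$ has the form $\{v:v_I=0\}$ for a set $I$ of edges.

To bound $\sigma$, take $u\in V$. Choose a spanning forest of the edge set $I$, and extend it to a spanning forest of the whole graph. Let $u^\circ\in V$ agree with $u$ on the first forest and vanish on the added edges. Then $u^\circ_I=u_I$, so $u-u^\circ\in U_Q\cap V$. Each entry of $u^\circ$ is a signed sum of fewer than $n$ distinct entries of $u_I$. Hence
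$$
\operatorname{dist}(u,U_Q\cap V)^2\le\|u^\circ\|^2\le mn\|u_I\|^2=mn\operatorname{dist}(u,U_Q)^2.
$$
Thus $\sigma^{-2}\le mn$, and *Theorem 1 applies to anisotropic nonconvex TV whenever*
$$
\eta\ge\max\{40\,mn\,\omega,\ \beta+\ell\}. \tag{4.1}
$$
For a fixed neighborhood, $mn=O(n^2)$. This is a very large penalty for an image of realistic size. The next section shows that a guarantee for all data cannot avoid it.

## 5. An exactly solvable example

Take an image with two rows $x_1,x_2\in\mathbb R^N$, where $N\ge2$, so that $n=2N$. Let $C$ be the $(N-1)\times N$ difference matrix, and put
$$
\Theta x=(Cx_1,\ Cx_2,\ x_1-x_2),\qquad Ax=(\mathbf 1'x_1,\ \mathbf 1'x_2).
$$
So $\Theta$ takes horizontal and vertical differences, $A$ measures the two row sums, and $S$ has full column rank. Let $\Phi$ be the MCP: $\varphi(t)=t-\frac\omega2t^2$ for $t\le1/\omega$, and $\varphi(t)=\frac1{2\omega}$ otherwise. Here $m=3N-2$, $\beta=N/2$, $\ell=\omega$ and $G=\sqrt m$.

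Put $\hat x=(\frac1{2\omega}\mathbf 1,0)$ and $\hat p=(0,0,\frac12\mathbf 1)\in\partial\Phi(\Theta\hat x)$. Since $\Theta'\hat p$ lies in the range of $A'$, we can choose $y$ so that $\nabla f(\hat x)+\Theta'\hat p=0$. For $\eta>\omega$, the point $\hat z=\Theta\hat x+\hat p/\eta$ is then a fixed point of $T$.

The unit vector with entries $u_j=\sqrt{2/N}\cos(\pi(j-\frac12)/N)$ is orthogonal to $\mathbf 1$ and satisfies $C'Cu=\mu u$, where $\mu=4\sin^2(\pi/2N)\le2$. Consider the plane spanned by the orthonormal vectors
$$
q_1=(0,0,u),\qquad q_2=(Cu,-Cu,0)/\sqrt{2\mu}.
$$
Both $\Theta'q_1$ and $\Theta'q_2$ are multiples of $(u,-u)$, which lies in the null space of $A$. Also, $\Theta(u,-u)=2q_1+\sqrt{2\mu}\,q_2$. On this plane, the linear part of $\Theta X$ is therefore the orthogonal projector $P_\theta$ onto the line at angle $\theta$ from $q_1$, where
$$
\sin^2\theta=\frac\mu{2+\mu}<\frac{20}{n^2}.
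$$

Near $\hat z$, the proximal mapping is affine. Its slope is $0$ on horizontal edges and $\rho=(1-\omega/\eta)^{-1}$ on vertical edges. Hence $T(\hat z+\zeta)=\hat z+M\zeta$ for small $\zeta$ in the plane, where
$$
M=\operatorname{diag}(1-\rho,1)+P_\theta\operatorname{diag}(2\rho-1,-1)
=\begin{bmatrix}1-\rho+(2\rho-1)\cos^2\theta&-\sin\theta\cos\theta\\(2\rho-1)\sin\theta\cos\theta&\cos^2\theta\end{bmatrix}.
$$
For $\rho=1$, this is the damped rotation known from the Douglas–Rachford method for two subspaces [23], which is also used for lower bounds in [24]. In general, $\det M=\rho\cos^2\theta$. So the fixed point is linearly unstable when $\eta\sin^2\theta<\omega$.

Now choose $\omega=\eta\sin^2\theta$. Then $\rho=1+\mu/2\in(1,2]$, $\det M=1$ and $\operatorname{tr}M=3-\rho\in[1,2)$. The eigenvalues of $M$ are nonreal and have modulus one. Start from $z=\hat z+\zeta$ with a small $\zeta\ne0$ in the plane, that is, from $v^{(0)}=v(z)$ and $e^{(0)}=v^{(0)}-z$. The orbit stays on an ellipse around $\hat z$. The vector
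$$
\Theta(x^{(k+1)}-\hat x)=P_\theta\operatorname{diag}(2\rho-1,-1)M^k\zeta
$$
is an undamped sinusoid in $k$, so $x^{(k)}$ does not converge. If $\eta\le n^2/20$, this choice has $\omega\le1$. Combining this with (4.1) and $m<3n/2$, we obtain the following theorem.

**Theorem 4.** *Consider the problems above, with MCP concavity $0<\omega\le1$ and arbitrary data. If $\eta\ge60\,n^2$, the exact SB method converges on all of them from every initial point. For every $\eta\le n^2/20$, there is one of them, with $\omega<\eta$, on which $x^{(k)}$ fails to converge from some initial point. In particular, the factor $\omega/\sigma^2$ in (1.4) is optimal up to a constant.*

The same orbits show that Theorem 3 has the right order. All entries of $q_1$ and $q_2$ are at most $\sqrt{2/N}$ in absolute value, so the affine formula for $T$ holds for $\|\zeta\|\le\sqrt N/(8\eta)$. As $N\to\infty$,
$$
M=I+\theta\begin{bmatrix}0&-1\\1&0\end{bmatrix}+O(\theta^2).
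$$
Because $\det M=1$, the quantity $\det[\zeta,M\zeta]=\theta\|\zeta\|^2(1+O(\theta))$ is constant along orbits. For large $N$, an orbit that starts at radius $\sqrt N/(16\eta)$ therefore stays in the affine region. At every iteration it has
$$
\|\eta\,r^{(k)}\|^2=\frac{N\theta^2}{256}\,(1+O(\theta)),
$$
which is at least a fixed positive multiple of $G^2\omega/\eta$.

## 6. Conclusions

The convergence theorem of Nien and Fessler extends to nonconvex regularizers without changing the algorithm and without a rank condition on the analysis matrix. The reason is that, for a polyhedral nonsmooth part, the multiplier cannot move unless the residual is dissipated. The penalty must exceed a threshold of order $\omega/\sigma^2$, and this order is necessary already for TV on an image with two rows. For smaller penalties $\eta\ge30\omega$, and for all Lipschitz weakly convex potentials, the mean square stationarity residual is $O(G^2\omega/\eta)$.

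The limits obtained here are stationary points and need not be global minimizers. For nonconvex potentials whose nonsmooth part is not polyhedral, such as isotropic TV, we have proved only the residual bound of Theorem 3. Potentials that are not weakly convex, such as $\ell_q$ penalties with $q<1$, are not covered.
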